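# SWAP tests match every basis-independent classifier of pure quantum data with polynomially many copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum kernel methods classify states from pairwise fidelities, with no physical model of the system. Fidelities omit information that collective measurements can access, so it has been unclear what a better learner could achieve. Here we show that, for independently drawn pure states, any learner whose guarantee holds in every basis is matched by nonadaptive SWAP tests. The overhead in copies is polynomial and independent of the dimension, although the classical post-processing may be inefficient. The result extends to mixed states once each copy is tagged with an eigenvalue estimate. For pure states with binary labels, we characterize when a task known up to a change of basis is learnable from polynomially many copies: after a small fraction of the data is discarded, differently labeled states must have inverse-polynomially separated fidelity profiles. We then study stellar rank. For bounded rank and core states with a non-negligible top component, the quantum RBF kernel learns every distribution on $m$ modes with polynomially many shots when the Gaussian part carries $O(\log m)$ photons. Above this threshold, no basis-independent learner does so.

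## I. Introduction

One aim of machine learning with quantum data is to recognize properties of states without designing a new measurement for each physical problem. The simplest tool for this purpose is the SWAP test [2], which compares two states and is available on photonic hardware [3]. Anai *et al.* [1] proved that a kernel classifier built on fidelities needs only polynomially many shots if one class is covered by polynomially many representative states that are well separated from the other class. They applied this to stellar-rank datasets generated around such representatives.

This leaves open which tasks can be learned without physical insight, and whether fidelities are the right thing to measure. There are reasons to doubt that they are. Fidelities miss the phases of multi-state Bargmann invariants [4], and learning from information beyond fidelities has been proposed [3, 5]. Kernel methods fail when kernel values concentrate [6, 7], and they can need exponentially more examples than other quantum models [8]. For general measurements, there are results on dimension reduction for symmetric properties of low-rank states [9] and on distances between ensembles [10]. To our knowledge, none of these compares fidelity measurements with arbitrary learners on arbitrary classification tasks.

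Here we make that comparison. We model the absence of physical insight by requiring a guarantee that survives every change of basis, as the guarantee of Ref. [1] does. For pure data, we prove that SWAP tests match every such learner with a dimension-independent polynomial overhead in copies. For mixed data, the same holds after a preprocessing step on each datum separately. Under a cryptographic assumption, the equivalence fails for running time, in parallel with Servedio and Gortler's results on learning classical concepts [11].

We also give a necessary and sufficient condition for binary classification of pure data, when the task is known up to a change of basis. For bounded stellar rank, we remove the representative states from the guarantee of Ref. [1] and locate the photon number at which basis-independent learning stops being efficient.

## II. Basis-independent learning from quantum data

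A *task* is a distribution $P$ of pairs $(\rho,y)$, where $\rho$ is a state on a separable Hilbert space and $y$ belongs to a finite label set. We call a drawn state a *datum*. As in Ref. [1], data are drawn independently, a datum can be supplied repeatedly, and every copy is counted.

A *$T$-copy learner* $A$ receives $S$ copies of each of $N$ training data and of one test datum, with $T=(N+1)S$. It performs any joint measurement, which may depend on the training labels, and outputs a label. Adaptive strategies are included by supplying every copy they might request. Let $\mathrm{err}(A,P)$ be the probability of a wrong output, over all the randomness.

For a unitary $U$, let $UP$ be the task in which each $\rho$ is replaced by $U\rho U^\dagger$. Define the Haar average

$$
\overline{\mathrm{err}}(A,P)=\int \mathrm{err}(A,UP)\,dU .
$$

In infinite dimension this is defined by a limit (Supplementary Sec. A). In all cases $\overline{\mathrm{err}}(A,P)\le\sup_U\mathrm{err}(A,UP)$, so it is at most any error bound that holds in every basis.

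Our learner draws unlabeled *landmark* states from $P$ and performs one SWAP test between each datum and each landmark. The outcomes form the *sketch* of the datum. For mixed data, each copy is first *tagged* with an estimate of its eigenvalue, using further copies of the same datum. Everything else is classical (see Methods).

**Theorem 1.** *Let $A_1,\dots,A_M$ be learners using at most $T$ copies each, and let $\varepsilon\in(0,1)$. There is a learner $\mathcal L$ using $\mathrm{poly}(T,1/\varepsilon,\log M)$ nonadaptive SWAP tests such that, for every task $P$ with pure data,*

$$
\mathrm{err}(\mathcal L,P)\le\min_j\overline{\mathrm{err}}(A_j,P)+\varepsilon. \tag{1}
$$

*The same holds for all tasks with mixed data if the tests act on tagged copies, each made from $\mathrm{poly}(T,1/\varepsilon)$ copies of one datum. These counts do not depend on the dimension. No bound on classical running time is claimed.*

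Supplementary Theorem S1 gives explicit polynomials, whose degrees are large and have not been optimized. Because $M$ enters logarithmically, the list can contain every circuit up to a given polynomial size, over a fixed finite gate set, acting on $m$-qubit data. Theorem S1 then shows that, for each task and all but a doubly exponentially small fraction of bases, one fixed learner matches all these circuits. This includes circuits tailored to both the task and the basis.

We next identify the learnable tasks. Consider pure data with labels $\pm1$, and write $F(\psi,\chi)=|\langle\psi|\chi\rangle|^2$. The *fidelity profile* of $\psi$ is the function $F(\psi,\cdot)$. The distance between profiles is

$$
d_P(\psi,\phi)=\Big(\mathbb E_{\chi\sim P}\big[F(\psi,\chi)-F(\phi,\chi)\big]^2\Big)^{1/2}.
$$

Let $R_P(\gamma)$ be the infimum of the probability mass that must be discarded so that all remaining states with different labels satisfy $d_P\ge\gamma$. These definitions adapt the neighborhood distance of graph limits [16] and the margin error of metric classification [17].

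**Theorem 2.** *Let $P$ be a task with pure data and binary labels, and let $\gamma,\varepsilon\in(0,1)$.*

*(a) A learner that knows $P$ only up to a change of basis achieves error at most $R_P(\gamma)+\varepsilon$ in every basis, using $\widetilde O(\gamma^{-10}\varepsilon^{-12})$ SWAP tests.*

*(b) Every $T$-copy learner satisfies $\overline{\mathrm{err}}(A,P)\ge R_P(\gamma)-2T^{3/4}\gamma^{1/8}$.*

Here $\widetilde O$ hides logarithmic factors. Thus a sequence of such tasks $P_m$ can be learned in every basis, to every error $\varepsilon$, from $\mathrm{poly}(m,1/\varepsilon)$ copies if and only if $R_{P_m}(\gamma)\le\varepsilon$ for some $\gamma=1/\mathrm{poly}(m,1/\varepsilon)$. The condition involves only pairs with different labels. Part (b) remains valid for learners that are told the task up to its basis.

## III. Application: stellar rank without representative states

Consider $m$-mode states $\hat G|\Lambda\rangle$, where $\hat G$ is a Gaussian unitary and the core state $|\Lambda\rangle$ has largest total photon number $s$. The label is the stellar rank $s$ [18]. Let $\mathcal S(m,r,E,\Delta)$ consist of all such states for which:

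- $s\le r$;
- $\hat G|0\rangle$ has mean total photon number at most $E$;
- the $s$-photon component of $|\Lambda\rangle$ has squared norm at least $\Delta$.

The last condition keeps different ranks from merging. The Fock cores of Ref. [1] have $\Delta=1$.

**Theorem 3.** *Fix $r\ge1$.*

*(a) For every distribution on $\mathcal S(m,r,E,\Delta)$, $r$ support vector machines with the quantum RBF kernel $e^{-(1-F)}$ learn the stellar rank to error $\varepsilon$. They need $\widetilde O\big[(m^{3r/2}e^{7E}\Delta^{-3}\varepsilon^{-1})^{12}\big]$ shots.*

*(b) For some distribution on $\mathcal S(m,r,E,1)$, every learner with error at most $1/3$ in every basis needs $\Omega\big(m^{(r-1)/3}e^{\min(E,m/2)/5}\big)$ copies.*

For fixed $r$ and $\Delta$, polynomial basis-independent learning of all these distributions is therefore possible exactly when $E=O(\log m)$. In that regime the classifier of Ref. [1], trained by convex optimization, already suffices. The proof finds a separating function from a three-copy interference effect that cancels the Gaussian factor of a state. The classifier itself measures only fidelities.

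The circuit of Ref. [1] has $E=\Theta(m)$. If its displacements are drawn afresh for each datum, instead of being inherited from the representatives, then every basis-independent learner needs $\Omega((4/\pi)^{m/3})$ copies for balanced labels (Supplementary Sec. C). Gaussianity tests that use the mode structure solve the same binary task with a constant number of copies [19, 20]. Physical insight thus gives an exponential advantage on this task.

## IV. Limits of the equivalence

Theorem 1 uses preprocessing for mixed data and does not bound running time. Neither qualification can be dropped.

**Proposition 4.** *(a) In every dimension $D\ge3$, some task with mixed data is learnable to error $1/10$ in every basis from $O(1)$ copies, while any learner limited to $K$ SWAP tests on fresh untagged copies has error at least $1/2-K/(2D)$.*

*(b) Assume that quantum-secure pseudorandom functions exist, and let $q$ be any polynomial in the key length. Some family of tasks with pure data and polynomially many labels is learnable in every basis in polynomial time with error $o(1)$. On this family, every polynomial-time learner has worst-case error at least $1/4-o(1)$ if it sees only the labels and the outcomes of efficient unitarily invariant measurements, each on fresh copies of at most $q$ data.*

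## V. Conclusion and outlook

For basis-independent classification of independently drawn data, interference among more than two data saves at most a polynomial number of copies. For pure data, ordinary SWAP tests are enough. If every way of processing polynomially many SWAP tests fails on such a task, then no learner with polynomially many copies succeeds in every basis.

Two questions remain. One is the optimal degree of the overhead in Theorem 1. The other is to find an analogous complete measurement for learners with partial physical knowledge, such as the tensor-product structure.

## References

[1] K. Anai *et al.*, Provably efficient experimental classification of quantum data with quantum kernels, arXiv:2610.39350.

[2] H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf, Phys. Rev. Lett. **87**, 167902 (2001).

[3] Z. Li *et al.*, arXiv:2602.23501.

[4] M. Oszmaniec, D. J. Brod, and E. F. Galvão, arXiv:2109.10006.

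[5] J. Hou and C. Lu, arXiv:2609.01797.

[6] J. M. Kübler, S. Buchholz, and B. Schölkopf, The inductive bias of quantum kernels, NeurIPS (2021).

[7] S. Thanasilp, S. Wang, M. Cerezo, and Z. Holmes, Nat. Commun. **15**, 5200 (2024).

[8] S. Jerbi *et al.*, Nat. Commun. **14**, 517 (2023).

[9] A. Lowe and X. Tan, arXiv:2606.23592.

[10] J. Yao, P. Li, X. Chen, and Q. Zhuang, arXiv:2601.22005.

[11] R. A. Servedio and S. J. Gortler, SIAM J. Comput. **33**, 1067 (2004).

[12] M.-F. Balcan, A. Blum, and S. Vempala, Mach. Learn. **65**, 79 (2006).

[13] F. Bach, J. Mach. Learn. Res. **18**(21), 1 (2017).

[14] D. Panchenko, On the Dovbysh–Sudakov representation result, Electron. Commun. Probab. **15**, 330 (2010).

[15] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[16] L. Lovász and B. Szegedy, Regularity partitions and the topology of graphons, in *An Irregular Mind* (Springer, 2010).

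[17] L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer, IEEE Trans. Inf. Theory **60**, 5750 (2014).

[18] U. Chabaud, D. Markham, and F. Grosshans, Phys. Rev. Lett. **124**, 063605 (2020).

[19] J. Briët, D. Castro-Silva, M. Walter, and F. Witteveen, arXiv:2610.06794.

[20] M. Yaghubi Rad *et al.*, arXiv:2609.40270.

[21] R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970).

[22] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019), Theorem 5.17.

[23] F. Girardi *et al.*, arXiv:2510.07305.

[24] B. Beauzamy, E. Bombieri, P. Enflo, and H. L. Montgomery, J. Number Theory **36**, 219 (1990).

## Methods

We describe the learner $\mathcal L$. Its parameters are

$$
k=\lceil 5312\,T^3\varepsilon^{-4}\rceil,\quad w=\frac1{4k^2},\quad n=(14k^3)^4,\quad L=4096\,k^{18},\quad p=4k^4. \tag{2}
$$

Let $\mathcal N$ be a $(1/L)$-net of the ball of radius $\sqrt L$ in $\mathbb R^p$, with $|\mathcal N|\le(3L)^{2p}$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. All minimizers are chosen measurably.

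**Tags.** Draw one offset $\tau$ uniformly from $[0,w)$. Divide the real line into bins $[\ell_a,\ell_a+w)$, where $\ell_a=\tau+aw$ and $a\in\mathbb Z$. A bin is *heavy* if $1/k\le\ell_a\le1$. There are at most $4k^2$ heavy bins.

On $n+1$ copies of a datum $\rho$, measure which bin contains the value of

$$
\mathsf X=\frac1n\sum_{j=1}^n\mathrm{SWAP}_{0j}.
$$

Keep the bin index and copy $0$. The result is the tagged copy $\omega(\rho)=\bigoplus_a\omega_a(\rho)$. For pure data, skip this step: set $\omega(\rho)=\rho$, with a single heavy bin having $\ell_a=1$.

**Sketches.** Draw landmarks $\sigma_1,\dots,\sigma_L$ from $P$. For a datum $\rho$ and each $l$, prepare $\omega(\rho)$ and $\omega(\sigma_l)$ from fresh copies. Record the tag of the first, and perform a SWAP test on the two tagged copies. The outcome $s_l=\pm1$ has mean $\mathrm{Tr}[\omega(\rho)\omega(\sigma_l)]$. Let $\hat p_a$ be the frequency of tag $a$ in these $L$ trials.

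**Decoding.** Given $B=(B_1,\dots,B_L)\in\mathcal N^L$, process a sketch as follows.

1. Form $z=L^{-1}\sum_l s_lB_l$. Read its entries as orthonormal coordinates of Hermitian $k\times k$ matrices $Z_a$, one for each heavy bin.
2. For each heavy bin, let $\hat r_a$ be the integer nearest to $\hat p_a/\ell_a$. If $\sum_a\hat r_a\ell_a>1$, reset all $\hat r_a$ to zero.
3. Choose a $k\times\hat r_a$ matrix $X_a$ with $\|X_a\|_\infty\le1$ that minimizes $\|Z_a-\ell_aX_aX_a^\dagger\|_1$. Call its columns $x_{a,i}$.

For each copy that a learner would receive, independently draw a *symbol* from the decoded sketch of its datum. The symbol is $(a,i)$ with probability $\ell_a$, for $1\le i\le\hat r_a$, and is $\perp$ otherwise.

Define a matrix $\hat\Gamma$, indexed by the copies, with unit diagonal. Its other entries are:

- $0$ if either symbol is $\perp$;
- $\delta_{aa'}\delta_{ii'}$ for symbols $(a,i)$ and $(a',i')$ of the same datum;
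- the inner product of the two corresponding columns for different data.

**Selection.** Sketch $T$ labeled training data. Each pair $(A_j,B)$ now defines a classical randomized predictor. It builds $\hat\Gamma$ from the test sketch and as many training sketches as $A_j$ needs, and samples a label from the distribution $\pi_{A_j}(\hat\Gamma,\mathbf y)$ of Lemma 2 below. Finally, sketch

$$
N_v=\big\lceil2\varepsilon^{-2}\big(\ln M+2pL\ln 3L\big)\big\rceil \tag{3}
$$

new labeled data, and select the predictor with the smallest average error probability on them.

# Supplementary Information

## A. FORMAL GUARANTEE AND PROOF OF THEOREM 1

We first express a basis-averaged learner as a function of a Gram matrix. We then show that some $B$ reproduces this matrix from the sketches. Fidelities need not identify that $B$, but the labels select one that predicts equally well.

### 1. Learners as functions of a Gram matrix

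**Lemma 1 (Alignment).** *For matrices $X,X'$ of the same shape, $\min_U\|X-UX'\|_2^2\le\|X^\dagger X-X'^\dagger X'\|_1$, where $U$ ranges over unitaries.*

*Proof.* The minimum equals $\|X\|_2^2+\|X'\|_2^2-2\|X'X^\dagger\|_1$. By polar decomposition, $\|X'X^\dagger\|_1=\||X'||X|\|_1\ge\mathrm{Tr}\,|X'||X|$. So the minimum is at most $\||X|-|X'|\|_2^2$. Now apply the Powers–Størmer inequality, $\|\sqrt Y-\sqrt{Y'}\|_2^2\le\|Y-Y'\|_1$ for $Y,Y'\ge0$ [21]. ∎

**Lemma 2.** *For each $T$-copy learner $A$ there are distributions $\pi_A(\Gamma,\mathbf y)$ on labels, defined for all $T\times T$ matrices $\Gamma$ and training labels $\mathbf y$, with the following properties. If $\Gamma$ is the Gram matrix of unit vectors $u_1,\dots,u_T$, then $\pi_A(\Gamma,\mathbf y)$ is the basis-averaged output of $A$ on $\bigotimes_tu_t$. For such $\Gamma$ and every $\hat\Gamma$, the total variation distance obeys*

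$$
d_{\rm TV}\big(\pi_A(\Gamma,\mathbf y),\pi_A(\hat\Gamma,\mathbf y)\big)\le\big(4T\|\Gamma-\hat\Gamma\|_2^2\big)^{1/4}. \tag{4}
$$

*Proof.* Let the dimension be finite. Take two tuples of unit vectors with Gram matrices $\Gamma$ and $\Gamma'$. Rotating the second tuple does not change its averaged output. After the rotation of Lemma 1, the squared trace distance between the product states is

$$
1-\prod_t|\langle u_t|u'_t\rangle|^2\le\sum_t\|u_t-u'_t\|^2\le\|\Gamma-\Gamma'\|_1\le\sqrt T\|\Gamma-\Gamma'\|_2 .
$$

Hence the averaged output depends only on the Gram matrix. For arbitrary $\hat\Gamma$, use the output at a nearest realizable Gram matrix $\Gamma'$. Then $\|\Gamma-\Gamma'\|_2\le2\|\Gamma-\hat\Gamma\|_2$, which gives Eq. (4).

In infinite dimension, take increasing subspaces $\mathcal H_D$ of dimensions $D\ge T$ with dense union. Average over unitaries of $\mathcal H_D$, extended by the identity. For vectors in $\mathcal H_D$, this gives equicontinuous functions on one compact set of Gram matrices. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a function $\pi_A$, which we extend as above.

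Any fixed tuple of vectors is approximated by tuples in $\mathcal H_D$, so its averaged output converges to $\pi_A(\Gamma,\mathbf y)$. By dominated convergence, the averaged errors converge along the same subsequence for every $P$. Their limit defines $\overline{\mathrm{err}}(A,P)$. ∎

### 2. Information contained in a sketch

Let $\Pi_a$ be the spectral projector of $\rho$ for bin $a$. The tag acts as a coarse version of quantum principal component analysis [15].

**Lemma 3 (Tags).** *For every state $\rho$,*

$$
\mathbb E_\tau\sum_a\|\omega_a(\rho)-\rho\Pi_a\|_1\le7w^{-1/2}n^{-1/4}=k^{-2}.
$$

*Proof.* Let copy $0$ be an eigenvector of $\rho$ with eigenvalue $\lambda$, and let the other copies be $\rho$. Then $\langle\mathsf X\rangle=\lambda$ and $\langle\mathsf X^2\rangle=1/n+(1-1/n)\lambda^2$, so the variance is at most $1/n$.

The probability over $\tau$ that $\lambda$ is within $d$ of a bin edge is at most $2d/w$. Otherwise, Chebyshev's inequality bounds the probability of a wrong bin by $\beta=1/(nd^2)$. A purification of the output then has overlap at least $1-\beta$ with the undisturbed input carrying the correct tag. The trace-norm error in this case is at most $2\sqrt{2\beta}$.

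The mean error is therefore at most $4d/w+2\sqrt2/(d\sqrt n)$. Take $d=w^{1/2}n^{-1/4}$ and average over the eigenvectors. ∎

The next lemma combines the landmark features of Ref. [12] with a ridge-regularization argument familiar from kernel quadrature [13].

**Lemma 4 (Linear decoding).** *Let $\Phi$ map data into the unit ball of a real Hilbert space. Let $\rho,\sigma_1,\dots,\sigma_L$ be independent data. Given these, let $s_l=\pm1$ be independent with means $\langle\Phi(\rho),\Phi(\sigma_l)\rangle$. For every linear map $Q$ into $\mathbb R^p$ with $\|Q\|_\infty\le1$, there is $B\in\mathcal N^L$, depending on the landmarks but not on $\rho$ or the $s_l$, such that*

$$
\mathbb E\Big\|\frac1L\sum_ls_lB_l-Q\Phi(\rho)\Big\|^2\le\frac{\|Q\|_2^2+2}{\sqrt L}.
$$

*This holds for all positive integers $p$ and $L$.*

*Proof.* Let $C=\mathbb E[\Phi\otimes\Phi]$ and $\lambda=L^{-1/2}$. Put $B'_l=Q(C+\lambda)^{-1}\Phi(\sigma_l)$, so that $\|B'_l\|\le\sqrt L$. Note that $C(C+\lambda)^{-2}\le1/(4\lambda)$.

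Given $\rho$, the vectors $s_lB'_l$ are independent. Each has mean $QC(C+\lambda)^{-1}\Phi(\rho)$ and second moment at most $\|Q\|_2^2/(4\lambda)$. The bias satisfies

$$
\mathbb E\big\|Q\Phi(\rho)-QC(C+\lambda)^{-1}\Phi(\rho)\big\|^2=\lambda^2\,\mathrm{Tr}\big[QC(C+\lambda)^{-2}Q^{*}\big]\le\frac\lambda4\|Q\|_2^2. \tag{5}
$$

The total mean-square error is thus at most $\|Q\|_2^2/(2\sqrt L)$. Rounding each $B'_l$ to $\mathcal N$ moves the estimate by at most $1/L$. The inequality $(x+y)^2\le2x^2+2y^2$ completes the proof. ∎

### 3. Simulating the Gram matrix

The following construction is a quantitative relative of the Dovbysh–Sudakov representation [14]. Outside the leading eigenspace of the mean state $\bar\rho=\mathbb E\rho$, independent data are nearly orthogonal.

**Lemma 5.** *There is a choice of $B$, depending only on $P$, $\tau$ and the landmarks, with the following property. The symbols can be coupled with unit vectors $u_1,\dots,u_T$ such that:*

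*(i) given the data, labels, offset, landmarks and sketches, the $u_t$ are independent, and $\mathbb E|u_t\rangle\langle u_t|$ is the datum of copy $t$;*

*(ii) their Gram matrix satisfies $\mathbb E\|\Gamma-\hat\Gamma\|_2^2\le83T^2/k$.*

*Proof.* Let $J$ map a vector to its coordinates along $k$ leading eigenvectors of $\bar\rho$, padded with zeros if the dimension is smaller. Put $\Pi^\perp=1-J^\dagger J$. The remaining eigenvalues are at most $1/k$, so

$$
\mathrm{Tr}[\Pi^\perp\bar\rho\,\Pi^\perp\bar\rho]\le1/k. \tag{6}
$$

For each $\tau$, choose $B$ by Lemma 4, with $\Phi=\omega$ and $Q\omega=(J\omega_aJ^\dagger)_{a\text{ heavy}}$. Here $\|Q\|_2^2\le p$. Below, $a$ ranges over heavy bins. Put $r_a=\mathrm{rank}\,\Pi_a$, and note that $\sum_ar_a\le k$.

*Matrices.* The matrix $\bigoplus_aZ_a$ has at most $4k^3$ rows. Lemma 4 and Cauchy–Schwarz give

$$
\mathbb E\sum_a\|Z_a-J\omega_aJ^\dagger\|_1\le\Big(4k^3\,\frac{4k^4+2}{64k^9}\Big)^{1/2}\le\frac1k .
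$$

Also, $\sum_a\|\rho\Pi_a-\ell_a\Pi_a\|_1\le kw$. Together with Lemma 3, these bounds give

$$
\mathbb E\sum_a\|Z_a-\ell_aJ\Pi_aJ^\dagger\|_1\le3/k. \tag{7}
$$

*Multiplicities.* Call a datum *good* if $\hat r_a=r_a$ for all $a$. Put $p_a=\mathrm{Tr}\,\rho\Pi_a$. Since $|p_a/\ell_a-r_a|\le k^2w=1/4$, the datum is good whenever $\max_a|\hat p_a-p_a|<1/(4k)$.

The tag frequencies have total variance at most $1/L$. Lemma 3 therefore gives $\mathbb E\max_a|\hat p_a-p_a|\le L^{-1/2}+k^{-2}$. By Markov's inequality, a datum fails to be good with probability at most $5/k$.

*Vectors.* For a good datum, let $V_a$ be an isometry from $\mathbb C^{r_a}$ onto the range of $\Pi_a$. The matrix $JV_a$ is a candidate in the minimization defining $X_a$. Hence

$$
\ell_a\|X_aX_a^\dagger-J\Pi_aJ^\dagger\|_1\le2\|Z_a-\ell_aJ\Pi_aJ^\dagger\|_1 .
$$

Apply Lemma 1 to $X_a^\dagger$ and $(JV_a)^\dagger$. It gives an orthonormal basis $(e_{a,i})_i$ of the range of $\Pi_a$ for which, by Eq. (7),

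$$
\mathbb E\Big[\mathbf 1_{\rm good}\sum_{a,i}\ell_a\|x_{a,i}-Je_{a,i}\|^2\Big]\le6/k. \tag{8}
$$

Write $\rho=\sum_a\ell_a\Pi_a+\rho_{\rm rest}$. Then $\rho_{\rm rest}\ge0$ and $\|\rho_{\rm rest}\|_\infty\le1/k+w\le2/k$.

For a copy of a good datum with symbol $(a,i)$, set $u_t=e_{a,i}$. For symbol $\perp$, which has probability $\mathrm{Tr}\,\rho_{\rm rest}$, draw an eigenvector of $\rho_{\rm rest}$ with probability proportional to its eigenvalue. If the datum is not good, draw $u_t$ from the spectral decomposition of $\rho$, independently of the symbol. This proves (i).

*Entries.* Fix $t\ne t'$, and split $\mathbb E|\Gamma_{tt'}-\hat\Gamma_{tt'}|^2$ into four disjoint cases.

1. One of the data involved is not good. Both entries have modulus at most $1$, so this contributes at most $4\cdot2\cdot5/k=40/k$.
2. The data are good and a symbol is $\perp$. Conditioning on the other vector and using $\|\rho_{\rm rest}\|_\infty\le2/k$, this contributes at most $4/k$.
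3. Both copies belong to one good datum, and neither symbol is $\perp$. The entries agree.
4. The copies belong to different good data, and neither symbol is $\perp$. With $x,x'$ the corresponding columns, the error is at most
$$
|\langle u_t|\Pi^\perp|u_{t'}\rangle|+\|Ju_t-x\|+\|Ju_{t'}-x'\| .
$$
By (i) and the independence of the data, the first term has mean square at most the left side of Eq. (6). With Eq. (8), this case contributes at most $3(1+6+6)/k=39/k$.

Summing over the cases and the entries gives (ii). For pure data without tags, the error in Lemma 3 is zero and every datum is good, so the same bounds hold. ∎

### 4. Formal statement and proof

**Theorem S1.** *With the parameters in Eqs. (2) and (3), $\mathcal L$ satisfies Eq. (1) for every task. It uses*

$$
(T+N_v+1)L=\widetilde O\big(\varepsilon^{-2}k^{18}(k^{22}+\ln M)\big)
$$

*SWAP tests. Each consumes $2(n+1)$ copies, or two copies in the version for pure data.*

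*In finite dimension $D\ge3$, for each task $P$ and all $U$ outside a set of Haar measure at most $M\exp[-(D-2)\varepsilon^2/(24T^2)]$, we also have*

$$
\mathrm{err}(\mathcal L,UP)\le\min_j\mathrm{err}(A_j,UP)+2\varepsilon .
$$

*Proof.* Fix $j$ and take $B$ from Lemma 5. By Lemma 5(i) and linearity, a label sampled from $\pi_{A_j}(\Gamma,\mathbf y)$ is wrong with probability $\overline{\mathrm{err}}(A_j,P)$. By Eq. (4) and Jensen's inequality, replacing $\Gamma$ by $\hat\Gamma$ adds at most $(332T^3/k)^{1/4}\le\varepsilon/2$. The best predictor therefore has expected error at most $\min_j\overline{\mathrm{err}}(A_j,P)+\varepsilon/2$.

Now condition on the offset, the landmarks and the labeled training sketches. The $M|\mathcal N|^L$ predictors are fixed, and their validation losses are independent across examples and lie in $[0,1]$. By Hoeffding's lemma, the expected excess error of the selected predictor is at most

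$$
\sqrt{\frac{\ln(M|\mathcal N|^L)}{2N_v}}\le\frac\varepsilon2 . \tag{9}
$$

This proves Eq. (1).

For the last claim, the distribution of sketches is invariant under $U$, so $\mathrm{err}(\mathcal L,UP)=\mathrm{err}(\mathcal L,P)$. Since $\|U^{\otimes T}-V^{\otimes T}\|_\infty\le T\|U-V\|_2$, the map $U\mapsto\mathrm{err}(A_j,UP)$ is $T$-Lipschitz. Such a function falls $\varepsilon$ below its Haar mean with probability at most $\exp[-(D-2)\varepsilon^2/(24T^2)]$ [22]. A union bound over $j$ completes the proof. ∎

## B. PROOF OF THEOREM 2

Identify each pure state with its projector in the real Hilbert–Schmidt space. With $C=\mathbb E[\psi\otimes\psi]$ acting on this space, we have $\mathrm{Tr}\,C=1$ and $d_P(\psi,\phi)=\|C^{1/2}(\psi-\phi)\|_2$.

### 1. Sufficiency

Discard mass at most $R_P(\gamma)+\varepsilon/4$, leaving classes $S_+$ and $S_-$ at distance at least $\gamma$. Define

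$$
f(x)=\max\big\{-1,\ 1-(2/\gamma)\,\mathrm{dist}(x,C^{1/2}S_+)\big\}.
$$

This function is $(2/\gamma)$-Lipschitz, and $f(C^{1/2}\psi)=y$ on the remaining data.

Take $p=\lceil64/(\gamma\varepsilon)^2\rceil$ and $L=p^2$. Identify $\mathbb R^p$ with the span of $p$ leading eigenvectors of $C$, enlarging the space if needed. Let $Q$ be $C^{1/2}$ followed by projection onto this span. Then $\|Q\|_2\le1$.

The eigenvalues of $C$ satisfy $\sum_{j>p}c_j^2\le1/p$. Lemma 4 thus supplies $B$ for which $z=L^{-1}\sum_ls_lB_l$ obeys

$$
\mathbb E\|z-C^{1/2}\psi\|_2^2\le\frac3{\sqrt L}+\frac1p\le\Big(\frac{\gamma\varepsilon}4\Big)^2 .
$$

Predicting $+1$ with probability $(1+f(z))/2$ therefore has error at most $R_P(\gamma)+\varepsilon/2$.

Select $B\in\mathcal N^L$ by validation, using Eq. (3) with $M=1$. By Eq. (9), this adds at most $\varepsilon/2$. The number of tests is $\widetilde O(pL^2/\varepsilon^2)=\widetilde O(\gamma^{-10}\varepsilon^{-12})$. Sketches have the same distribution for every $UP$, which proves (a). ∎

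### 2. Necessity

Let $f(\psi)\in[-1,1]$ be the mean prediction of $A$ on test state $\psi$, averaged over the basis and the training data. Let $QX=\bar\rho^{1/2}X\bar\rho^{1/2}$. This map has $\|Q\|_\infty\le\|Q\|_2=\mathrm{Tr}\,\bar\rho=1$.

For two test states, Lemma 1 applied to row vectors lets us choose phases so that

$$
\big\|\bar\rho^{1/2}(|\psi\rangle-|\phi\rangle)\big\|^2\le\|Q(\psi-\phi)\|_1\le\sqrt2\,\|Q(\psi-\phi)\|_2 .
$$

The second inequality holds because $Q(\psi-\phi)$ has rank at most two. Exchanging the test states changes at most $T^2/2$ Gram entries, and each change has mean square equal to the left side. Equation (4) then gives

$$
|f(\psi)-f(\phi)|\le h\big(\|Q(\psi-\phi)\|_2\big),\qquad h(x)=3(T^3x)^{1/4}.
$$

Let $\tilde f(X)$ be $\inf_\phi[f(\phi)+h(\|X-Q\phi\|_2)]$, clipped to $[-1,1]$. Since $h$ is increasing and subadditive, $\tilde f$ has modulus of continuity $h$, and $\tilde f(Q\psi)=f(\psi)$. Put

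$$
g(\psi)=\tilde f\big(QC(C+\gamma)^{-1}\psi\big),\qquad\eta=h(\sqrt\gamma/2).
$$

The calculation in Eq. (5) with $\lambda=\gamma$, followed by Jensen's inequality, gives $\mathbb E|g-f|\le\eta$. Moreover, $\|C^{1/2}(C+\gamma)^{-1}\|_\infty\le1/(2\sqrt\gamma)$. So $d_P(\psi,\phi)<\gamma$ implies $|g(\psi)-g(\phi)|<\eta$.

Draw $t$ uniformly from $[-1,1]$, and keep $(\psi,y)$ if $y(g(\psi)-t)\ge\eta/2$. Kept states with different labels have $g$-values at least $\eta$ apart, so they satisfy $d_P\ge\gamma$. Averaging the discarded mass over $t$,

$$
R_P(\gamma)\le\mathbb E\,\frac{1-yg(\psi)+\eta/2}{2}\le\overline{\mathrm{err}}(A,P)+\frac{3\eta}4\le\overline{\mathrm{err}}(A,P)+2T^{3/4}\gamma^{1/8}.
$$

This proves (b). ∎

## C. STELLAR-RANK CLASSIFICATION AND PROOF OF THEOREM 3

We represent a state by its stellar function $\sum_{\mathbf n}\psi_{\mathbf n}z^{\mathbf n}/\sqrt{\mathbf n!}$ on $\mathbb C^m$, with the Fock-space norm. The operators $\hat a_j^\dagger$ and $\hat a_j$ act as $z_j$ and $\partial_j$.

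### 1. A separating function

**Lemma 6.** *A state of rank $s$ in $\mathcal S(m,r,E,\Delta)$ has stellar function $W(z)e^{q(z)}$, where $\deg q\le2$, $q(0)=0$ and $\deg W=s$. The degree-$s$ part of $W$ satisfies $\|W_s\|^2\ge\Delta e^{-2E}(1+E)^{-s}$.*

*Proof.* Passive unitaries act by unitary substitutions of $z$, preserving degrees and norms. By the Bloch–Messiah decomposition, we may therefore assume $\hat G=\bigotimes_j\hat D(\alpha_j)\hat S(\xi_j)$, with real $\xi_j$ and $\sum_j(|\alpha_j|^2+\sinh^2\xi_j)\le E$.

The stellar function of $\hat G|0\rangle$ is $ce^{q}$, where $q(0)=0$ and the quadratic part of $q$ is $-\frac12\sum_jz_j^2\tanh\xi_j$. Its vacuum amplitude obeys

$$
|c|^2=\prod_j\frac{\exp[-|\alpha_j|^2-\tanh\xi_j\,\mathrm{Re}\,\alpha_j^2]}{\cosh\xi_j}\ge e^{-2E}.
$$

Next,

$$
\hat G\hat a_j^\dagger\hat G^\dagger=\cosh\xi_j\,(z_j-\bar\alpha_j)+\sinh\xi_j\,(\partial_j-\alpha_j).
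$$

Acting on a polynomial times $e^q$, this operator multiplies the top-degree part of the polynomial by $z_j/\cosh\xi_j$. If $\Lambda_s$ is the top part of the core polynomial, it follows that

$$
W_s(z)=c\,\Lambda_s(z_1/\cosh\xi_1,\dots,z_m/\cosh\xi_m).
$$

Monomials are orthogonal and $\cosh^2\xi_j\le1+E$, which gives the bound. ∎

The next lemma exploits the three-copy symmetry that also underlies Gaussianity tests [23].

**Lemma 7.** *For $1\le j\le r$ there is a projector $O_j$ on three copies, of rank at most $d=\binom{m+3r}{3r}$, with the following property. For $\psi\in\mathcal S(m,r,E,\Delta)$ of rank $s$, the value $\mathrm{Tr}[O_j\psi^{\otimes3}]$ is zero if $s<j$. If $s\ge j$, it is at least*

$$
\mu=\big[\Delta e^{-2E}(3+3E)^{-r}\big]^3 .
$$

*Proof.* Mix the three copies, mode by mode, with the $3\times3$ Fourier interferometer. Project two of the three output registers onto the vacuum, keeping one with a nonconstant Fourier mode. This defines a map $\mathcal T$ with $\mathcal T\mathcal T^\dagger=1$. With $\zeta=e^{2\pi i/3}$, the vector $\mathcal T|\psi\rangle^{\otimes3}$ has stellar function

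$$
\prod_{b=0}^2W(\zeta^bz/\sqrt3)\,e^{q(\zeta^bz/\sqrt3)}=\prod_{b=0}^2W(\zeta^bz/\sqrt3).
$$

The exponential cancels because $\sum_b\zeta^b=\sum_b\zeta^{2b}=0$.

The output therefore contains at most $3s$ photons, and its $3s$-photon part is $3^{-3s/2}W_s^3$. Bombieri's inequality [24], written in the Fock norm, states that $\|WW'\|\ge\|W\|\|W'\|$ for homogeneous polynomials. So this part has squared norm at least $(3^{-s}\|W_s\|^2)^3\ge\mu$.

Take $O_j=\mathcal T^\dagger\Pi_{[3j,3r]}\mathcal T$, where $\Pi_{[3j,3r]}$ projects onto total photon numbers from $3j$ to $3r$. ∎

### 2. Learning with the RBF kernel

We use the following consequence of Lemmas 1, 7 and 9 of Ref. [1], as combined in the proof of its Theorem S1 with $\sigma=1$. Suppose that $\eta_0\le1$ and that $y(f_0(\psi)+b_0)\ge1$ almost surely. Suppose also that $|b_0|\le2/\eta_0$ and that $f_0$ has norm at most $2/\eta_0$ in the reproducing kernel Hilbert space of $e^{-(1-F)}$. Then the finite-shot support vector machine reaches error $\varepsilon$, with probability at least $1-\delta$, using $\widetilde O(\eta_0^{-12}\varepsilon^{-12})$ shots. The dependence on $1/\delta$ is polylogarithmic.

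This kernel has feature map $\psi\mapsto\bigoplus_{b\ge0}(e\,b!)^{-1/2}\psi^{\otimes b}$. The function $g_j(\psi)=\mathrm{Tr}[O_j\psi^{\otimes3}]$ thus has norm at most $\sqrt{6ed}$. By Lemma 7, the choice $f_0=2g_j/\mu$ and $b_0=-1$ separates $s\ge j$ from $s<j$ with unit margin. For fixed $r$ we may therefore take

$$
\eta_0^{-1}=\sqrt{6ed}/\mu=O\big(m^{3r/2}e^{7E}\Delta^{-3}\big).
$$

Train one classifier for each $j$, with error and failure probability both $\varepsilon/(2r)$. Output the number of positive answers. This proves (a). ∎

### 3. Lower bounds

**Lemma 8.** *For pure data with two equally likely labels, every $T$-copy learner satisfies $\overline{\mathrm{err}}(A,P)\ge\frac12-(4T^3\,\mathrm{Tr}\,\bar\rho^2)^{1/4}$.*

*Proof.* Let $\Gamma_0$ have entries $1$ between copies of the same datum and $0$ elsewhere. Then $\mathbb E\|\Gamma-\Gamma_0\|_2^2\le T^2\,\mathrm{Tr}\,\bar\rho^2$. A sample from $\pi_A(\Gamma_0,\mathbf y)$ is independent of the test label, so it is wrong with probability at least $1/2$. Apply Eq. (4) and Jensen's inequality. ∎

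Reference [6] identified small $\mathrm{Tr}\,\bar\rho^2$ as an obstruction to kernel regression. Lemma 8 shows that it obstructs every basis-independent classifier, and that error $1/3$ requires $T=\Omega((\mathrm{Tr}\,\bar\rho^2)^{-1/3})$.

To prove (b), choose $s\in\{r-1,r\}$ uniformly. Prepare a Haar-random $s$-photon state on $\lceil m/2\rceil$ modes. On $\nu=\min(\lfloor E\rfloor,\lfloor m/2\rfloor)$ other modes, prepare coherent states with independent uniformly random amplitudes $\pm1$. Leave the remaining modes empty. These states belong to $\mathcal S(m,r,E,1)$, and

$$
\mathrm{Tr}\,\bar\rho^2\le\Big(\frac{1+e^{-4}}2\Big)^{\nu}\binom{\lceil m/2\rceil+r-2}{r-1}^{-1}.
$$

Since $(1+e^{-4})/2<e^{-3/5}$, part (b) follows. ∎

Finally, suppose that each datum is $\hat D(\alpha)|\phi\rangle$, with $\alpha$ uniform on $[-1,1]^{2m}$ and independent of $\phi$. This is the displacement distribution used for the representatives in Ref. [1]. For unit vectors, $\int|\langle\chi|\hat D(\alpha)|\phi\rangle|^2d^{2m}\alpha=\pi^m$. Hence $\mathrm{Tr}\,\bar\rho^2\le(\pi/4)^m$, and Lemma 8 gives the exponential bound stated in Sec. III.

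## D. PROOF OF PROPOSITION 4

### 1. Mixed data without tags

Let the two equally likely classes have nonzero spectra $(\frac12,\frac12)$ and $(\frac23,\frac16,\frac16)$. Give each datum an independent Haar-random eigenbasis. The values of $\mathrm{Tr}\,\rho^3$ are $1/4$ and $11/36$, so a constant number of three-copy cyclic-shift tests determines the label with error at most $1/10$.

Both classes have purity $1/2$. Consider an ideal experiment in which tests within one datum have mean $1/2$ and tests between different data have mean zero. Its transcript is independent of the test label and of the eigenbases, so its error is at least $1/2$.

Two different data have expected overlap $1/D$, whatever their labels. Coupling the real experiment to the ideal one therefore fails with probability at most $1/(2D)$ per test. This proves (a). ∎

### 2. Running time

Let $f_\kappa:\{0,1\}^n\to\{0,1\}$ be a pseudorandom function with key $\kappa\in\{0,1\}^n$. Put $\ell=\max(q+1,3)$. Take orthonormal vectors $g_0,\dots,g_n$ and $e_{i,j}$, for $1\le i\le n$ and $0\le j<\ell$. For each key bit, define a ring of states

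$$
v_{i,j}=\frac{e_{i,j}+e_{i,j+1}}{\sqrt2}\quad(j<\ell-1),\qquad v_{i,\ell-1}=\frac{e_{i,\ell-1}+(-1)^{\kappa_i}e_{i,0}}{\sqrt2}.
$$

With probability $1/2$, the task draws one of the states $v_{i,j}$ or $g_i$ uniformly and labels it by its name. Otherwise it draws a uniform $x\in\{0,1\}^n$ and returns

$$
\psi_x=n^{-1/2}\Big(\sqrt{n-|x|}\,g_0+\sum_{i=1}^nx_ig_i\Big)
$$

with label $f_\kappa(x)$, where $|x|$ is the Hamming weight.

*An efficient learner.* Polynomially many draws contain every named state with probability $1-o(1)$. On its span, the uniform mixture of ring $i$ is $\ell^{-1}(1+\mathsf A/2)$, where $\mathsf A$ is the adjacency matrix of a signed cycle. Its largest eigenvalue is $[1+\cos(\pi\kappa_i/\ell)]/\ell$.

This eigenvalue is at least $1/\ell$, and its two possible values differ by $\Omega(\ell^{-3})$. Quantum principal component analysis [15] samples each eigenvalue of a state with probability equal to its weight, to inverse-polynomial precision and in polynomial time. It acts on the data only through controlled partial swaps. It therefore recovers $\kappa$ in every basis. SWAP tests recover $x$ from $F(\psi_x,g_i)=x_i/n$, and the learner evaluates $f_\kappa(x)$. SWAP tests also recognize the named states. The few $\psi_x$ that equal a named state have negligible probability.

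*Restricted learners.* Any $q$ data omit some state $v_{i,j_i}$ of each ring. For each $i$ with $\kappa_i=1$ and $j_i<\ell-1$, flip the signs of $e_{i,0},\dots,e_{i,j_i}$. This unitary maps the chosen data, up to phases, to their counterparts with $\kappa=0$.

Every allowed measurement can thus be simulated without the key. An adversary with oracle access to $f_\kappa$ can run the learner by preparing the $\kappa=0$ states and querying the oracle for the labels. For a truly random function, the learner has error at least $1/2-o(1)$ on a fresh $\psi_x$. By pseudorandomness, the same holds for $f_\kappa$ on average over $\kappa$. These inputs have total probability $1/2$, which proves (b). ∎
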